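# An Exponential Lower Bound for Two-Level Algorithms with Many Entering Variables

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider algorithms for two-stage linear programs which repeatedly take bases representing optimal solutions of the two subproblems, add at most $k$ columns, and adjust the linking variables using only those columns. Aonuma's two-level algorithm is a case with $k=0$. Let each stage have $r$ rows and at most $n$ columns. For fixed $0<\varepsilon<1$, large $r$ and $n\ge r^4$, we construct a non-degenerate program with one linking variable and data of polynomial length on which every such algorithm with $k\le(1-\varepsilon)r$ needs $n^{\Omega(\varepsilon^2r)}$ rounds, however the columns are chosen. This holds even if both ends of the range of the linking variable are given as initial values. In that setting the limit $r$ is sharp, since for $k=r$ one suitably chosen round suffices. For Aonuma's algorithm with one linking variable and fixed even $r$, the worst-case number of cycles on non-degenerate programs under the best selection rule is shown to be $\Theta(n^{r/2})$.

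## 1. Introduction.

We study the two-stage linear program

$$
\begin{aligned}
&\text{Maximize} && c^0y+c^1x^1+c^2x^2\\
&\text{s.t.} && A^ix^i+H^iy=b^i \quad (i=1,2),\\
&&& x^1,\ x^2,\ y\ge 0,
\end{aligned}\tag{1.1}
$$

where $A^i$ has $r$ rows, at most $n$ columns and rank $r$, and $y$ is an $m$-vector of linking variables. Once the allocation $y$ is fixed, the program splits into two subproblems.

The two-level algorithm of Aonuma [2], a relative of the methods of Beale [4] and Rosen [15], exploits this structure. A cycle of the algorithm solves the subproblems and adjusts $y$ by a *coupling problem*, in which the two bases are held fixed. It then changes the bases in their degenerate rows and adjusts $y$ by a second coupling problem. Unlike Beale's method, it lets several variables enter at once. Aonuma proved finite termination and observed at most four cycles on his test problems. He pointed to two sources of further efficiency: a good initial allocation, and a larger number of profitable entering variables.

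We ask how much can be gained in these ways. For this purpose we allow the coordinator, in each *round*, to make any degenerate changes in the optimal bases of the subproblems and then to add any $k$ further columns to the coupling problem. The choices may use complete knowledge of the program and of its optimum. With $k=2r$ one round is enough, because a whole optimal basis can be added. Our results are as follows.

(1) For $k\le(1-\varepsilon)r$, $r\ge 8/\varepsilon^2$ and $n\ge r^4$, there is a non-degenerate program with $m=1$ in which $y$ ranges over an interval of length $n^{\Omega(\varepsilon^2r)}$, while every round changes $y$ by less than 1. Thus no selection rule gives a polynomial algorithm. Moreover, the number of rounds is at least the error of the initial allocation, whatever that allocation is.

(2) Let $m=1$, let $r$ be even, and let $n\ge2r$ be a multiple of $r$. Under the best selection rule, the worst-case number of coupling problems solved by Aonuma's algorithm on non-degenerate programs lies between $(n/r)^{r/2}$ and $17(2en/r)^{r/2}$.

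(3) The phenomenon in (1) ceases at $k=r$. In every program, any point between two feasible allocations can then be reached in one round from one of the two.

It has long been known that a linear program with one parameter can have exponentially many breakpoints; see Zadeh [16], Murty [13] and Goldfarb [10]. Amenta and Ziegler [1] determined the order of the maximum number in fixed dimension. Black [5] and Black and Xue [6] obtained exponential bounds which hold for all choices of the auxiliary objective in the shadow simplex method. These results concern methods which visit the breakpoints one after another. They do not give (1) or the lower bound in (2), because Aonuma's second coupling problem may use a basis that is not dual feasible, and may then pass many breakpoints at once.

Lower bounds valid for every pivot rule were proved for the active-set method by Disser and Mosis [9] and by Bach, Disser, Huiberts and Mosis [3]. There the objective is nonlinear, and the active set changes by one element at a time. Our objective is linear, and almost half of the basis may be replaced in a round. What we exploit instead is the return to optimal solutions of the subproblems between rounds. Some such feature is necessary, since Kalai [11] showed that a non-degenerate linear program always has a monotone simplex path of quasi-polynomial length to its optimum. We know of no earlier superpolynomial bound that covers all selection rules for the present algorithms, even for $k=0$.

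Our program contains several counters, each of which computes the digits of $y$. A single counter plays the part of the deformed products in [1] and [3]. We write it in the classical form of separable programming [8], with the customary rapidly decreasing weights. Two devices are added. First, the counters are shifted against each other, so that all but one are at rest for every $y$. Second, the digits of each counter are protected by a Reed–Solomon code [14], so that a counter at rest can be released only by a large number of new columns.

Rounds are defined in Section 2, and the program is constructed in Section 3. Results (1) and (2) are proved in Section 4. The final section proves (3) and states what remains open.

## 2. Rounds of a Two-level Algorithm.

We write the constraints of (1.1) as $Ax+Hy=b$, where $A$ is block diagonal with $2r$ rows. A basis of $A$ is thus a pair of bases of $A^1$ and $A^2$. We identify a variable with its column. Let $Y$ be the set of feasible allocations, and let $Z(y)$ be the optimal value of (1.1) for fixed $y\in Y$. We assume that (1.1) has an optimum.

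The program is called *non-degenerate* if every basic feasible solution of $Ax+Hy=b$ has $2r$ positive components. Exactly $m$ of the $2r+m$ variables of a coupling problem then vanish at each of its vertices, which is the assumption made in [2].

**A $k$-round from $y\in Y$.**

Step A. Choose optimal basic solutions $x=(x^1,x^2)$ of the subproblems at $y$, and any basis $B$ of $A$ containing the support of $x$. The basis need not be dual feasible.

Step B. Choose a set $J\supseteq B$ of columns of $A$ with $|J\setminus B|\le k$.

Step C. Choose any feasible solution $(\bar x,\bar y)$ of (1.1) such that the support of $\bar x$ lies in $J$. The new allocation is $\bar y$.

A *run* is a sequence of rounds, each starting from a given initial allocation or from any allocation produced earlier.

**Lemma 1.** Every coupling problem solved by Aonuma's algorithm constitutes a $0$-round.

Proof: Steps 1 and 2 of the algorithm in [2] find optimal bases of the subproblems and optimize $y$ subject to the feasibility of those bases. This is a $0$-round. At the resulting allocation the bases are still primal and dual feasible, so their basic solutions are optimal for the subproblems. Step 4 pivots only in rows whose basic variable is zero, and therefore leaves these solutions unchanged. Step 5 optimizes $y$ subject to the feasibility of the new bases. This is again a $0$-round. ∎

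Notes:

1) Lemma 1 applies equally to the Beale-like version in [2], which admits one entering variable, and to the choice of many entering variables proposed in Note 1 of [2].

2) A coupling problem followed by any $k$ simplex pivots on the whole program is a $k$-round.

3) Many breakpoints alone do not make rounds short. The subproblem of maximizing $-\sum_{j=0}^{n-1}j^2x_j$ subject to $\sum x_j=1$, $\sum jx_j=y$ and $x\ge0$ has a breakpoint at each of $1,\dots,n-2$. Yet the basis $\{1,n-1\}$ represents the optimal solution at $y=1$ and stays feasible up to $y=n-1$.

## 3. Construction of the Program.

Let $K\ge2$ be an even integer, and let $d,G,q,r$ be integers with $1\le d\le G$, $q\ge2$ and $r\ge KG$. Choose a prime $p$ with $G\le p\le2G$, and put

$$
N=q^d,\qquad w_g=q^{d-g}\ \ (1\le g\le d),\qquad \gamma=\frac1{3K},\qquad \eta=\frac{\gamma}{2N(dp)^d}. \tag{3.1}
$$

The linking variable $y$ is a scalar throughout this section. We begin with the code.

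**Lemma 2.** There are row vectors $a_1,\dots,a_G\in\{0,\dots,p-1\}^d$, of which the first $d$ are the unit vectors, with the following property. If $\zeta\in\mathbb R^d$ satisfies $|a_g\zeta|\le\eta$ for at least $d$ indices $g$, then
$$\Big|\sum_{g=1}^d w_g\zeta_g\Big|\le\gamma/2 .$$

Proof: Modulo $p$, any $d$ of the rows $(1,g,\dots,g^{d-1})$, $1\le g\le G$, form a non-singular Vandermonde matrix. Multiply all these rows on the right by the inverse, modulo $p$, of the matrix formed by the first $d$. Let $a_g$ be the representatives with entries in $\{0,\dots,p-1\}$.

Any $d$ of the $a_g$ form a matrix whose determinant is a nonzero integer. By Cramer's rule, the entries of its real inverse have absolute value at most $(d-1)!\,p^{d-1}$. Hence every component of $\zeta$ has absolute value at most $(dp)^d\eta$. Since $\sum w_g\le N$, the claim follows from (3.1). ∎

A *gate* has a finite set of real *nodes* $\tau$, a variable $x_\tau\ge0$ for each node, and the two rows

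$$
\sum_\tau x_\tau=1,\qquad \sum_\tau \tau x_\tau=v. \tag{3.2}
$$

The *input* $v$ is an affine function of $y$ and of the variables of earlier gates. The rows can be satisfied exactly when $v$ lies between the smallest and the largest node.

For each $\ell=0,\dots,K-1$ we define *counter* $\ell$, which consists of $G$ gates. Different counters have no variable in common except $y$, and we omit the index $\ell$ from their variables.

*Digit gates* $(1\le g\le d)$. For each $j=0,\dots,q-1$, gate $g$ has the two nodes $jw_g$ and $(j+1)w_g-\gamma$, both of which carry the *label* $j$. Let $\xi_g$ denote the linear form $\sum_\tau \mathrm{label}(\tau)\,x_\tau$ in the variables of this gate. The input of the gate is

$$
v_g=y+\frac{\ell}{K}-\sum_{h<g}w_h\xi_h. \tag{3.3}
$$

*Check gates* $(d<g\le G)$. Gate $g$ has the nodes $j-\eta$ and $j+\eta$ for $j=0,\dots,d(p-1)(q-1)$. Its input is $a_g\xi$, where $\xi=(\xi_1,\dots,\xi_d)'$.

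We place $K/2$ counters in each stage, which gives $KG$ rows. We fill each stage up to $r$ rows by equations $x=1$ in new variables of cost zero. The resulting system $Ax+Hy=b$, $x\ge0$, $y\ge0$ is denoted by $[S]$. Its matrix $A$ has one diagonal block for each counter and one for each filling row.

A digit gate has $2q$ columns and a check gate at most $4dGq$. Hence each stage has at most

$$
2KdG^2q+(r-KG) \tag{3.4}
$$

columns. If $d=G$ and $r=KG$, it has exactly $rq$ columns.

**Lemma 3.** The solution set of $[S]$ is bounded, and its allocations form the interval $[0,\,N-1+2\gamma]$. Every solution satisfies, in each counter,

$$
0\le y+\frac{\ell}{K}-\sum_{g=1}^d w_g\xi_g\le1-\gamma. \tag{3.5}
$$

Proof: Define $v_{d+1}$ also by (3.3). Whenever the rows of digit gate $g$ hold, we have
$$
v_{g+1}=v_g-w_g\xi_g=\sum_\tau\big(\tau-w_g\,\mathrm{label}(\tau)\big)x_\tau\in[0,\,w_g-\gamma].
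$$
For $g=d$ this is (3.5). For $g<d$ the interval is exactly the one spanned by the nodes of gate $g+1$. Also $0\le\xi_g\le q-1$, so the input of every check gate lies between its extreme nodes.

Consequently counter $\ell$ is feasible if and only if its first gate is, that is, if and only if $0\le y+\ell/K\le N-\gamma$. Together with $1/K=3\gamma$ this gives the stated interval. Finally, no component of $x$ exceeds 1. ∎

We give the variable $x_\tau$ of gate $g$ the objective coefficient $-\theta^g\tau^2$, where $\theta>0$ is small. To choose this and a later small constant, we use the following elementary fact. Suppose that the nonzero coefficients of a nonzero polynomial have absolute values between $2^{-L}$ and $2^L$. Then on $(0,2^{-2L-2}]$ the polynomial has the sign of its lowest nonzero coefficient.

In both applications the coefficients are obtained by solving linear systems formed from the data of $[S]$. Cramer's rule therefore gives one bound $L$, polynomial in the dimensions of $[S]$, which is valid for all bases at once.

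**Lemma 4.** The number $\theta$ can be chosen with polynomial length so that the following holds. Any selection of two consecutive nodes from each gate of a counter is a basis of that counter for fixed $y$, and every non-basic column has a strictly negative reduced cost.

Proof: Let $\alpha_g<\beta_g$ be the nodes selected in gate $g$. The selected columns form a block triangular matrix with non-singular diagonal blocks $\begin{pmatrix}1&1\\ \alpha_g&\beta_g\end{pmatrix}$, so they are a basis.

Increase a non-basic variable $x_\tau$ of gate $g$ by one unit, and adjust the basic variables so as to keep the equations. The gates before $g$ do not change, and so both sums in (3.2) stay fixed in gate $g$. The weighted sum of the squared nodes of that gate therefore increases by $(\tau-\alpha_g)(\tau-\beta_g)$. This is positive, because $\alpha_g$ and $\beta_g$ are consecutive.

The later gates contribute only higher powers of $\theta$ to the objective. The reduced cost is thus a polynomial in $\theta$ with lowest term $-(\tau-\alpha_g)(\tau-\beta_g)\theta^g$, and the fact above applies. ∎

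In particular, $A$ has rank $2r$. We say that counter $\ell$ is *at rest at $s$* for the allocation $y$ if

$$
y+\frac{\ell}{K}=s+f,\qquad s\in\{0,\dots,N-1\},\qquad \gamma\le f\le1-2\gamma. \tag{3.6}
$$

Write $s=\sum w_gs_g$ in base $q$, and let $\hat s=(s_1,\dots,s_d)'$. Let $B(s)$ consist of the two nodes with label $s_g$ in each digit gate $g$, and of the two nodes $a_g\hat s\pm\eta$ in each check gate $g$. This is a basis of the kind described in Lemma 4.

**Lemma 5.** (1) If $0\le y<N-1+3\gamma$, at least $K-1$ counters are at rest. (2) If a counter is at rest at $s$, every basic variable of $B(s)$ has a value of at least $\gamma/N$ in $[S]$.

Proof: (1) All the numbers $y+\ell/K$ lie in $[0,N)$. A counter fails to be at rest only if its number lies, modulo 1, in the open arc $(-2\gamma,\gamma)$. This arc has length $1/K$, so it contains at most one of the $K$ equally spaced points.

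(2) Put $\rho_g=f+\sum_{h>g}w_hs_h$, so that $\gamma\le\rho_g\le w_g-2\gamma$. In digit gate $g$, give the upper node with label $s_g$ the weight $\rho_g/(w_g-\gamma)$, and give the lower node the remaining weight. Both weights are at least $\gamma/N$. Then $\xi=\hat s$ and $v_g=s_gw_g+\rho_g$, so that (3.2) holds. In each check gate, the weights $1/2$ and $1/2$ satisfy (3.2). ∎

The system $[S]$ may be degenerate, and we remove this by the perturbation of Charnes [7]. Let $u=(\delta,\delta^2,\delta^3,\dots)'$ have one component for each column of $A$. Let $[P]$ be the program with the objective above, an arbitrary coefficient $c^0$, and the constraints

$$
Ax+Hy=b+Au,\qquad x\ge0,\quad y\ge0 .
$$

For a basis $F$ of the matrix $(A,H)$, no row of $F^{-1}A$ vanishes, because $A$ has rank $2r$. Hence each component of $F^{-1}(b+Au)$ is a nonzero polynomial in $\delta$. We can therefore choose $\delta>0$ of polynomial length so that, for every such $F$:

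(a) all components of $F^{-1}Au$ have absolute value less than $\gamma/N$;

(b) each component of $F^{-1}(b+Au)$ is nonzero, and it has the sign of the corresponding component of $F^{-1}b$ whenever the latter is nonzero.

From now on $Y$ and $Z$ refer to $[P]$.

**Lemma 6.** (1) $[P]$ is non-degenerate and has a bounded feasible set. (2) For every feasible solution $(\bar x,\bar y)$ of $[P]$ there is a solution $(\tilde x,\tilde y)$ of $[S]$ such that $|\tilde y-\bar y|<\gamma$ and the support of $\tilde x$ lies in that of $\bar x$. (3) $[0,N-1]\subseteq Y\subseteq[0,\,N-1+3\gamma)$.

Proof: If $(x,y)$ solves $[S]$, then $(x+u,y)$ is feasible for $[P]$. This gives the first inclusion in (3). The two feasible sets have the same recession cone, so (1) follows from Lemma 3 and (b).

A feasible solution of $[P]$ is a convex combination of vertices whose supports lie in its own support. By (b), the support of each such vertex is a whole basis $F$, and $F^{-1}b\ge0$. Replace each vertex by the basic solution of $[S]$ for the same $F$. By (a), this changes $y$ by less than $\gamma$, which proves (2). The second inclusion in (3) now follows from Lemma 3. ∎

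The next lemma shows that a counter at rest holds the linking variable in place as long as any $d$ of its gates receive no new column.

**Lemma 7.** Let $y\in Y$, and let counter $\ell$ be at rest at $s$. (1) Every optimal solution of the subproblems of $[P]$ at $y$ has support exactly $B(s)$ in this counter. (2) Let $(\bar x,\bar y)$ be feasible for $[P]$. If, in at least $d$ gates of this counter, $\bar x$ uses only columns of $B(s)$, then $|\bar y-y|<1$.

Proof: (1) For fixed $y$, the counters are independent linear programs. Extend $B(s)$ to a basis of the block diagonal matrix $A$ and apply (a). The perturbation changes each basic value by less than $\gamma/N$, so all basic values of $B(s)$ remain positive by Lemma 5. By Lemma 4 this basic solution is the unique optimum of the counter.

(2) Take $(\tilde x,\tilde y)$ from Lemma 6, and let $\tilde\xi$ be its vector $\xi$ in counter $\ell$. If digit gate $g$ uses only columns of $B(s)$, then $a_g(\tilde\xi-\hat s)=\tilde\xi_g-s_g=0$. If check gate $g$ does so, then $|a_g(\tilde\xi-\hat s)|\le\eta$ by (3.2). Lemma 2 therefore gives $|\sum w_g\tilde\xi_g-s|\le\gamma/2$. By (3.5),
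$$
s-\frac\gamma2\ \le\ \tilde y+\frac{\ell}{K}\ \le\ s+1-\frac\gamma2 .
$$
Comparison with (3.6) yields $|\tilde y-y|\le1-3\gamma/2$. Since $|\bar y-\tilde y|<\gamma$, the claim follows. ∎

**Theorem 1.** If

$$
k<(K-1)(G-d+1), \tag{3.7}
$$

then every $k$-round on $[P]$, from any $y\in Y$, changes $y$ by less than 1.

Proof: By Lemmas 5 and 6, at least $K-1$ counters are at rest. A basis of $A$ has exactly $2G$ columns in each counter. By Lemma 7 (1), the basis chosen in Step A thus coincides with $B(s)$ in a counter at rest at $s$.

By (3.7), some counter at rest receives at most $G-d$ new columns in Step B. At least $d$ of its gates receive none, and Lemma 7 (2) applies to the solution chosen in Step C. ∎

In [2] the linking variable appears with coefficients $1$ and $-1$ in the linking rows, and the remaining rows are private to a stage. Our program takes this form after a non-singular row transformation in each stage, which changes neither solutions nor bases. The term $c^0y$ can then be absorbed into $c^1$ by means of the linking row.

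## 4. The Number of Cycles Required for Optimality.

Theorem 1 holds for every $c^0$. We first use this freedom to place the optimum.

**Theorem 2.** Assume (3.7), and consider runs of $k$-rounds on $[P]$.

(1) For every $c^0$, a run from $y^{(0)}$ needs at least $|y^*-y^{(0)}|$ rounds to reach an optimal allocation $y^*$.

(2) For some $c^0$ of polynomial length, a run from $0$ needs at least $N$ rounds to reach the optimum. It needs at least $(N-1)/4$ rounds to close half of the gap between $Z(0)$ and the optimal value.

(3) For some $c^0$ of polynomial length, a run which is given both ends of $Y$ as initial allocations needs more than $(N-5)/2$ rounds to reach an optimum.

Proof: By Theorem 1, an allocation produced within $j\ge1$ rounds is at distance less than $j$ from an initial allocation. This proves (1).

The function $W(y)=Z(y)-c^0y$ is concave, piecewise linear and independent of $c^0$. Its slopes have the form $-c_BB^{-1}H$ for bases $B$ of $A$. They therefore have polynomial length, and their absolute values are bounded by an integer $C\ge1$ of polynomial length.

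For (2), take $c^0=3C$. All slopes of $Z$ then lie in $[2C,4C]$. The only optimal allocation is $\max Y\ge N-1$, so more than $N-1$ rounds are needed. The gap is at least $2C(N-1)$, while $Z(y)-Z(0)\le4Cy$. Closing half of the gap thus requires $y\ge(N-1)/4$.

For (3), let $y_0=(N-1)/2$, and let $-c^0$ be the right derivative of $W$ at $y_0$. Then $y_0$ is optimal. Let $y_1$ be any optimal allocation, and take optimal solutions at $y_0$ and $y_1$. Their average is an optimal solution at $(y_0+y_1)/2$, where some counter is at rest, say at $s$. By Lemma 7 (1) and non-negativity, both solutions use only $B(s)$ in this counter. Lemma 7 (2) gives $|y_1-(y_0+y_1)/2|<1$, that is, $|y_1-y_0|<2$. Hence $y_1$ is at distance more than $(N-5)/2$ from both ends of $Y$. ∎

We now choose the parameters so as to admit many entering variables.

**Theorem 3.** Let $r,t,n$ be positive integers with $\sqrt{8r}\le t\le r$ and $n\ge2r^3$, and put
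$$
N=\left\lfloor n/r^3\right\rfloor^{\lfloor t^2/(8r)\rfloor}.
$$
There is a non-degenerate program (1.1) with one linking variable, $r$ rows and at most $n$ columns in each stage, and data of length polynomial in $r$ and $n$, which has the following properties. The set $Y$ contains $[0,N-1]$, every $k$-round with $k\le r-t$ changes $y$ by less than 1, and the conclusions of Theorem 2 hold for such rounds.

Proof: Take $[P]$ with
$$
K=2\lceil r/t\rceil,\qquad G=\lfloor r/K\rfloor,\qquad d=\lfloor t^2/(8r)\rfloor,\qquad q=\lfloor n/r^3\rfloor .
$$
Since $2r/t\le K\le4r/t$, we have $r/K\le t/2$ and $Kd\le t/2$. In particular $1\le d\le G$. Using $KG>r-K$, we obtain
$$
(K-1)(G-d+1)\ \ge\ KG-G-K(d-1)\ >\ r-\frac rK-Kd\ \ge\ r-t ,
$$
which gives (3.7). Moreover $KG\le r$, $G\le r/2$ and $d\le r/8$, so (3.4) is at most $r^3q/8+r\le n$. The claims follow from Lemma 6 and Theorems 1 and 2. ∎

**Corollary 1.** Let $0<\varepsilon<1$, $r\ge8/\varepsilon^2$ and $n\ge r^4$. There is a program as in Theorem 3 on which every run of $k$-rounds with $k\le(1-\varepsilon)r$, started from one or both ends of $Y$, needs $n^{\Omega(\varepsilon^2r)}$ rounds to reach an optimum.

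Proof: Take $t=\lceil\varepsilon r\rceil$ and use Theorem 2 (3). We have $\lfloor n/r^3\rfloor\ge\lfloor n^{1/4}\rfloor\ge8$ and $\lfloor t^2/(8r)\rfloor\ge\varepsilon^2r/16$. ∎

There are at most $n^{2r}$ pairs of bases, and the finiteness proof in [2] rests on counting them. For fixed $\varepsilon$, Corollary 1 shows that this count can be improved only by a constant factor in the exponent. With $n=r^4$, the bound of Theorem 3 remains superpolynomial in the length of the input whenever $(r-k)/\sqrt r\to\infty$.

For Aonuma's algorithm itself no check gates are needed, and the exponent can be determined exactly. We use the following two published results.

* On a non-degenerate program, the second coupling problem of each cycle strictly increases the objective [2, Theorems 5 and 6].
* A polytope of dimension $2h$ with at most $\nu$ facets has at most $\binom{\nu-h}{h}+\binom{\nu-h-1}{h-1}$ vertices [12].

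**Theorem 4.** Let $r\ge2$ be even, and let $n=qr$ with an integer $q\ge2$.

(1) There is a non-degenerate program (1.1) with one linking variable and data of polynomial length on which Aonuma's algorithm, started at $y=0$, solves at least $(n/r)^{r/2}$ coupling problems, whatever choices it makes.

(2) Suppose that ties between optimal bases of the subproblems are broken lexicographically. Then, on every non-degenerate program (1.1) with one linking variable and from every feasible initial allocation, the algorithm solves at most $17(2en/r)^{r/2}$ coupling problems.

Proof: (1) Take $[P]$ with $K=2$ and $d=G=r/2$. Each stage has $rq=n$ columns, $N=(n/r)^{r/2}$, and (3.7) holds for $k=0$. Apply Lemma 1 and Theorem 2 (2).

(2) Lexicographic tie-breaking means that the basis chosen in Step 1 is optimal for the costs $c^i_j-\omega^j$, where $\omega>0$ is sufficiently small. For these costs the dual polyhedron of stage $i$ is non-degenerate, so its vertices correspond one-to-one to the dual feasible bases. It has dimension $r$ and at most $n$ facets, and it does not depend on $y$. One further inequality makes it bounded without removing a vertex. With $h=r/2$, the number of its vertices is therefore at most
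$$
\binom{n+1-h}{h}+\binom{n-h}{h-1}\ \le\ 2\binom nh\ \le\ U:=2\left(\frac{2en}{r}\right)^{r/2}.
$$

Each of these bases is feasible on an interval of values of $y$. The first coupling problem of a cycle returns a basic solution, whose allocation is either $0$ or an end of such an interval. There are at most $4U+1$ of these allocations, and none is repeated, because the objective strictly increases. Hence at most $8U+2\le17(2en/r)^{r/2}$ coupling problems are solved. ∎

For fixed even $r$, the worst-case number of cycles under the best rule is thus $\Theta(n^{r/2})$. Table 1 gives some values of the lower bound. Its first line has the stage size of Model II in [2].

Table 1. Values of the Bound in Theorem 4 (1)

| Rows per stage | Columns per stage | Coupling problems, at least |
|---|---|---|
| 10 | 20 | 32 |
| 20 | 60 | 59,049 |
| 40 | 80 | 1,048,576 |

A good initial value does not remove the difficulty. By Theorem 2 (1), an initial allocation whose error is a fraction $\varphi$ of the length of $Y$ costs at least $\varphi(N-1)$ coupling problems. Even the exponentially small relative error $N^{-1/2}$ leaves about $N^{1/2}$ of them.

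## 5. A Two-sided Approach with $r$ Entering Variables.

We finally show that the range of $k$ in Corollary 1 cannot be extended to $k=r$. The argument applies to any number of linking variables.

**Theorem 5.** In any program (1.1), let $\alpha,\beta\in Y$, and let $y$ lie on the segment between them. Then $y$ can be produced by an $r$-round from $\alpha$ or by an $r$-round from $\beta$.

Proof: Let $B_\alpha$ and $B_\beta$ be optimal bases of $A$ at $\alpha$ and $\beta$. A convex combination of their basic solutions satisfies $Ax=b-Hy$, $x\ge0$, and uses only the columns of $B_\alpha\cup B_\beta$. This system has $2r$ rows, so it has a solution whose support $S\subseteq B_\alpha\cup B_\beta$ has at most $2r$ elements.

The sets $S\setminus B_\alpha$ and $S\setminus B_\beta$ are disjoint, and so one of them has at most $r$ elements. Take it as the set of new columns in a round from the corresponding allocation. ∎

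Suppose that $m=1$, that $Y$ is bounded, and that both ends of $Y$ are given. For $k\ge r$, Theorem 5 shows that one suitably chosen round reaches an optimum. For $k\le(1-\varepsilon)r$, Corollary 1 shows that $n^{\Omega(\varepsilon^2r)}$ rounds may be necessary.

Fast progress with $k=r$ does not require foresight. Given an interval containing an optimum, the proof above reaches its midpoint by solving one linear system in at most $4r$ non-negative variables. The one-sided derivatives of $Z$ at the midpoint then tell which half to keep.

Two limits of these results should be stated. First, Theorem 5 uses two starting points and the freedom in Step C to choose any feasible solution. We have not determined the number of rounds needed from a single initial allocation when $r\le k<2r$. Second, our lower bounds require every round to begin from optimal solutions of the subproblems. They do not cover the variant in Note 2 of [2], which continues from the new bases without solving the subproblems again.
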